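# A SHORT CONVERGENCE PROOF FOR THREE HÖLDER GLOBAL MINIMIZATION ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lera and Sergeyev proposed three algorithms for minimizing a Hölder function on an interval. Their main theorem asserts that a global minimizer is a limit point of the trials whenever the estimate of the Hölder constant around it eventually exceeds the local constant. We replace their analysis by one inequality and the pigeonhole principle. This proves the assertion unless the excess tends to zero. That exception does no harm if the constant is given, if the global estimate is eventually nondecreasing, or if the minimizer is unique. A counterexample shows that it cannot be removed for either adaptive algorithm, so the published statement needs this correction. The other convergence theorems and corollaries of Lera and Sergeyev follow, unchanged, from the same inequality.

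*AMS subject classification:* 65K05, 90C26.

*Key words:* Global optimization, Hölder functions, local tuning, convergence conditions.

## 1 Introduction

Let $f^*$ be the optimal value of the problem

$$\min\{f(x):\ x\in[a,b]\}, \tag{1.1}$$

where, for some $0<h<\infty$ and a known real $N\ge1$,

$$|f(x)-f(y)|\le h|x-y|^{\alpha},\qquad \alpha=1/N,\quad x,y\in[a,b]. \tag{1.2}$$

Gourdin, Jaumard and Ellaia [3] adapted the method of Piyavskii [9] to this problem when $h$ is available. Lera and Sergeyev [7] gave three algorithms with an explicit formula for the next point. The first uses $h$, the second estimates it, and the third estimates local constants. Related methods are studied in [10].

The main result of [7], Theorem 3.6, is the following assertion.

> **(T)** If, from some iteration on, the estimate used on the interval containing a global minimizer $x^*$ exceeds the Hölder constant of that interval, then $x^*$ is a limit point of the trial sequence.

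The argument in [7] constructs a support function, follows the nested intervals around another limit point, finds the limit of their characteristics, and derives a contradiction. The proofs for related methods in [6, 12] follow the same route through another limit point, and general theories of such methods are given in [4, 11].

Our proof is direct. It needs no support function, no nested intervals and no auxiliary limit point. At each iteration, one chain of inequalities gives

$$[\text{error of the new trial}]+[\text{excess of the estimate}]\cdot[\text{length of the interval at }x^*]^{\alpha}\le C\,[\text{selected length}]^{\alpha}.$$

The right side tends to zero by the pigeonhole principle, and hence so does each term on the left. This also separates two cases:

i) the excess does not tend to zero, and then (T) holds;

ii) the excess is positive but tends to zero, and then all limit points are still global minimizers, but $x^*$ need not be among them.

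Case ii) is overlooked in [7]. **As printed, (T) is false for the two adaptive algorithms** (Section 4). We prove it without any proviso for the first algorithm, and for the other two when the global estimate is eventually nondecreasing. This monotonicity is automatic for $N=1$, and it appears to be taken for granted in the discussion following (2.13) in [7].

The ingredients of the proof are known. The bound (2.6) below is essentially (3.2) of [7]. Counting well-separated trials is a standard tool for Piyavskii's method with a known constant; see Bouttier et al. [1]. In that setting Gokcesu and Gokcesu [2] bound the error of each trial by its distance to earlier trials. Comparing the selected cell with the optimal one is the basic step of optimistic optimization [8] and of branch and bound [5]. A term proportional to the excess appears in [6, (17)] and [12, (15)], where it is discarded at once. What we add is to keep that term and combine it with the counting argument.

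Section 2 recalls the algorithms, Section 3 contains the convergence proofs, and Section 4 gives the counterexample. No result from the literature is used in the proofs.

## 2 The algorithms

A *trial* is an evaluation of $f$. Fix parameters $r>1$ and $\xi>0$. The stopping rule is switched off, so the trial sequence $\{x^k\}$ is infinite.

**General scheme.** Start with $x^1=a$ and $x^2=b$. At iteration $k\ge2$ proceed as follows.

**STEP 1.** Order the trial points as $a=x_1<\dots<x_k=b$. For $2\le i\le k$ put

$$I_i=[x_{i-1},x_i],\qquad d_i=x_i-x_{i-1},\qquad H_i=\frac{|f(x_i)-f(x_{i-1})|}{d_i^{\alpha}},$$

and let $H^k=\max_i H_i$ and $D^k=\max_i d_i$. We call $H_i$ the *quotient* of $I_i$.

**STEP 2.** Choose $m_i>0$ by one of the rules below, and take $\mu_i=rm_i$ as the estimate on $I_i$.

**STEP 3.** Compute the point and the *characteristic* of each interval:

$$y_i=\frac{x_{i-1}+x_i}{2}-\frac{f(x_i)-f(x_{i-1})}{2\mu_i}\,d_i^{1-\alpha}, \tag{2.1}$$

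$$M_i=\min_{e\in\{x_{i-1},\,x_i\}}\big(f(e)-\mu_i|y_i-e|^{\alpha}\big). \tag{2.2}$$

**STEP 4.** Select any index $t=t(k)$ minimizing $M_i$, and set $x^{k+1}=y_t$.

Algorithms 2.1, 2.2 and 2.3 of [7] are, respectively,

$$\text{A1: } m_i=h,\qquad \text{A2: } m_i=\max\{\xi,H^k\},\qquad \text{A3: } m_i=\max\{\xi,\lambda_i,\gamma_i\}, \tag{2.3}$$

where, omitting neighbours that do not exist,

$$\lambda_i=\max\{H_{i-1},H_i,H_{i+1}\},\qquad \gamma_i=H^k d_i/(D^k)^{\alpha}. \tag{2.4}$$

Since $H_i\le h$ and $\gamma_i\le h(b-a)^{1-\alpha}$, each of the three rules satisfies

$$H_i\le m_i,\qquad 0<\mu_-\le\mu_i\le\mu_+<\infty, \tag{2.5}$$

with constants $\mu_\pm$ independent of $i$ and $k$. By (2.1), the distance from $y_i$ to the midpoint of $I_i$ is $H_id_i/(2rm_i)\le d_i/(2r)$. Thus $y_i$ is interior to $I_i$, the trial points are distinct, and both endpoints $e$ of $I_i$ satisfy

$$q\,d_i\le|y_i-e|\le d_i,\qquad q=\frac{r-1}{2r}>0. \tag{2.6}$$

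## 3 Convergence properties

Except in Corollary 3.6 and Theorem 3.7, the $m_i$ may be chosen by any rule satisfying (2.5). Let $h_i$ be the least Hölder constant of $f$ on $I_i$ with exponent $\alpha$, and put

$$\varepsilon_k=(\mu_++h)\,d_{t(k)}^{\alpha}.$$

The main result, Theorem 3.5, depends only on the following lemma.

**LEMMA 3.1.** *We have $\varepsilon_k\to0$. Moreover, at every iteration $k$, the inequality*

$$f(x^{k+1})+(\mu_i-L)(q\,d_i)^{\alpha}\le f(x)+\varepsilon_k \tag{3.1}$$

*holds in each of two cases:*

*(a) $x\in I_i$ and $L=h_i\le\mu_i$;*

*(b) $x$ is an endpoint of $I_i$ and $L=0$.*

PROOF. If $d_{t(k)}\ge\eta>0$, then by (2.6) the point $x^{k+1}$ is at distance at least $q\eta$ from all earlier trial points. This can happen at most $(b-a)/(q\eta)$ times, so $\varepsilon_k\to0$.

Let $e$ be an endpoint of $I_i$ such that $x$ lies between $e$ and $y_i$; in case (b) this is $e=x$. In both cases $f(e)\le f(x)+L|y_i-e|^{\alpha}$. Therefore

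$$f(x^{k+1})-\varepsilon_k\le M_t\le M_i\le f(e)-\mu_i|y_i-e|^{\alpha}\le f(x)-(\mu_i-L)(q\,d_i)^{\alpha}.$$

The first inequality holds because $f\ge f(x^{k+1})-hd_t^{\alpha}$ on $I_t$ and $\mu_t\le\mu_+$. The last one uses (2.6) and $L\le\mu_i$. □

Case (b) gives the local results of [7], namely Theorem 3.2 and Corollaries 3.3–3.5 of that paper.

**THEOREM 3.2 (bilateral convergence).** *A limit point $x'$ of $\{x^k\}$ is approached by trial points from the left if $x'>a$, and from the right if $x'<b$.*

PROOF. Suppose that $x'>a$ and that no trial falls in $(x'-\eta,x')$, where $\eta>0$. At iteration $k$ take the interval with $x_{i-1}<x'\le x_i$. Then $d_i\ge\eta$, and $x_i\to x'$ because $x'$ is a limit point. Apply (b) with $x=x_i$ along a subsequence for which $x^{k+1}\to x'$. In the limit, $f(x')+\mu_-(q\eta)^{\alpha}\le f(x')$, which is false. The other side is symmetric. □

**COROLLARY 3.3.** *The values $f(x^k)$ converge to $\inf_n f(x^n)$. Hence $f$ has the same value at all limit points, and no trial gives a smaller value.*

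PROOF. Case (b) with $x=x^n$ gives $\limsup_k f(x^k)\le f(x^n)$ for every $n$. □

**COROLLARY 3.4.** *If $f$ has finitely many local minimizers, then every limit point $x'$ is one of them.*

PROOF. If $x'<b$, Theorem 3.2 provides a trial point $w>x'$ such that $(x',w)$ contains no local minimizer. The minimum of $f$ on $[x',w]$ is then attained at an endpoint. Since $f(w)\ge f(x')$, we get $f\ge f(x')$ on $[x',w]$. The left side is treated in the same way. □

Case (a) gives the main theorem.

**THEOREM 3.5.** *Let $x^*$ be a global minimizer, and let $I_j$, $j=j(k)$, contain $x^*$ at iteration $k$. Suppose that*

$$\mu_{j(k)}>h_{j(k)}\qquad\text{for all } k>k^*. \tag{3.2}$$

*Then:*

*i) $f(x^k)\to f^*$, so every limit point of $\{x^k\}$ is a global minimizer;*

*ii) $x^*$ is a limit point of $\{x^k\}$ unless $\mu_{j(k)}-h_{j(k)}\to0$.*

PROOF. For $k>k^*$, case (a) with $x=x^*$ reads

$$\big[f(x^{k+1})-f^*\big]+(\mu_j-h_j)(q\,d_j)^{\alpha}\le\varepsilon_k. \tag{3.3}$$

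Both terms on the left are nonnegative, so both tend to zero. The first gives i). If $x^*$ is not a limit point, then $d_j$ stays bounded away from zero, and the second gives $\mu_j-h_j\to0$. □

Part i) is Corollary 3.7 of [7], under its original hypothesis. Part ii) is (T) with one exception, which can be dropped in the following situations.

**COROLLARY 3.6.** *Under (3.2), $x^*$ is a limit point of $\{x^k\}$ in each of these cases:*

*i) $x^*$ is the only global minimizer;*

*ii) the algorithm is A1;*

*iii) the algorithm is A2 or A3 and $H^k$ is eventually nondecreasing, as it always is for $N=1$.*

PROOF. Case i) follows from Theorem 3.5 i) and compactness. In case ii), $\mu_j-h_j\ge(r-1)h$.

For iii), observe that the intervals containing a given non-limit point have lengths bounded away from zero. Since $d_{t(k)}\to0$, they are selected only finitely often.

Suppose that $x^*$ is not a limit point. By the observation, some fixed interval $J$ equals $I_{j(k)}$ for infinitely many $k$, and so is never subdivided. By Theorem 3.2 its endpoints are not limit points, so its neighbours, and with them its value of $\lambda$, are eventually fixed. Since $D^k$ is nonincreasing, (2.3) and (2.4) show that the estimate on $J$ is eventually nondecreasing. By (3.2), its excess over the Hölder constant of $J$ is then eventually bounded below by a positive number. This contradicts Theorem 3.5 ii).

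Finally, for $N=1$ the slope over an interval is a convex combination of the slopes over its two parts, so $H^{k+1}\ge H^k$. □

If $H^k$ is redefined as the largest quotient met in all iterations so far, then (2.5) and the proof above remain valid. With this change, (T) holds word for word for all three algorithms and every $N\ge1$.

The next statement contains Theorem 3.8 of [7] and needs no such change.

**THEOREM 3.7.** *For A1 with $r>1$, and for A2 and A3 with $r>r^*=\max\{1,h/\xi\}$, the limit points of $\{x^k\}$ are exactly the global minimizers of $f$.*

PROOF. On every interval, $\mu_i-h_i$ is at least $(r-1)h>0$ for A1 and at least $r\xi-h>0$ for A2 and A3. Apply Theorem 3.5 to each global minimizer. □

## 4 A counterexample

The proof of (T) in [7] combines the inequality $M_{j(k)}<f^*$ with the convergence of another characteristic to a value at least $f^*$. If both characteristics tend to $f^*$, this does not force $I_j$ to be selected. We show that this can occur.

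**PROPOSITION 4.1.** *Let $[a,b]=[0,1]$, $N=10$, $r=3/2$ and $0<\xi\le1/2$. For each of A2 and A3 there is a function satisfying (1.2) with a global minimizer that satisfies (3.2) but is not a limit point of $\{x^k\}$.*

PROOF. *The function.* Here $\alpha=1/10$. Let $\kappa=1$ for A2 and $\kappa=(5/6)^{1-\alpha}$ for A3. Put

$$c=\tfrac32\kappa\big(\tfrac52\big)^{\alpha},\qquad Z=c\,6^{-\alpha}=\tfrac32\kappa\big(\tfrac5{12}\big)^{\alpha},\qquad p_n=6^{-n},\qquad c_n=1+(c-1)p_{n-1}.$$

From $1.1^{10}>5/2$, $1.2^{10}>6$ and $5/6<\kappa\le1$ we obtain

$$1.25<c\le c/\kappa<1.65,\qquad 6^{-\alpha}>5/6,\qquad Z>1. \tag{4.1}$$

In particular, $c_n$ decreases from $c_1=c$ to $1$. Define

$$f(0)=f(7/12)=0,\qquad f(p_n)=c_np_n^{\alpha}\quad(n\ge1),\qquad f(1)=f(1/6)=Z,$$

and interpolate linearly between consecutive nodes. Then $f$ is continuous and nonnegative, and its global minimizers are $0$ and $x^*=7/12$.

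By (4.1), the quotient of $[p_{n+1},p_n]$, $n\ge1$, satisfies

$$0<\frac{c_n-c_{n+1}6^{-\alpha}}{(5/6)^{\alpha}}<\frac{1.65-5/6}{(5/6)^{\alpha}}<(5/6)^{1-\alpha}\le\kappa. \tag{4.2}$$

By linearity, its subintervals also have quotients below $\kappa$. From (4.2) we also get $0<f'(x)\le p_n^{\alpha-1}\le x^{\alpha-1}$ on $(p_{n+1},p_n)$. Integration shows that $f$ is Hölder on $[0,1/6]$ with constant $10$.

On $J=[1/6,1]$ the graph is a symmetric V of depth $Z$ and half-width $5/12$. The least Hölder constant there is $Z/(5/12)^{\alpha}=\frac32\kappa$. Thus (1.2) holds with $h=12$.

*The trials.* At $k=2$ both rules give $m_2=H_2=Z$, so $x^3=1/6$. We claim that, for every $k\ge3$, there is an $n\ge1$ such that the partition consists of

- the interval $I_2=[0,p_n]$;
- subintervals of the intervals $[p_{l+1},p_l]$, $1\le l<n$;
- the interval $I_k=J$.

This is true for $k=3$; assume it for some $k$. The three kinds of interval have quotients equal to $c_n$, less than $\kappa$, and equal to $0$, respectively. Hence $H^k=c_n$ and $D^k=5/6$.

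On $I_2$ both rules give $m_2=c_n$. Thus $y_2=p_{n+1}$, and by (4.1)

$$M_2\le-\tfrac32c_np_{n+1}^{\alpha}<-\tfrac32\,36^{-\alpha}p_{n-1}<-1.25\cdot6^{-\alpha}p_{n-1}.$$

On $J$ both rules give $m_k=c$ if $n=1$, and $m_k=\kappa c_n$ if $n\ge2$. In either case

$$0<m_k/\kappa-1<0.65\,p_{n-1}. \tag{4.3}$$

Since $y_k=7/12$, it follows that

$$M_k=Z-\tfrac32m_k\big(\tfrac5{12}\big)^{\alpha}=-Z\,(m_k/\kappa-1)>-1.65\cdot0.65\cdot6^{-\alpha}p_{n-1}>M_2.$$

So $J$ is not selected. Selecting $I_2$ replaces $n$ by $n+1$, and selecting any other interval preserves the form of the partition with the same $n$. This proves the claim.

No trial ever falls in the interior of $J$, so $x^*=7/12$ is not a limit point. Yet by (4.3) the estimate $\frac32m_k$ on $J$ exceeds the Hölder constant $\frac32\kappa$ of $J$ at every iteration $k\ge3$. □

## 5 Conclusion

The convergence theory of the three algorithms of [7] follows from the single inequality (3.1). Applied at trial points, it gives bilateral convergence and its corollaries. Applied at a global minimizer, it gives the main theorem in a few lines.

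It also locates the one case in which the published statement fails: an adaptive estimate that exceeds the local Hölder constant by an amount tending to zero. Even then the trial values converge to the global minimum, but one of several global minimizers may be missed. Keeping $H^k$ as a running maximum removes this possibility.

## REFERENCES

1. Bouttier C., Cesari T., Ducoffe M., and Gerchinovitz S., *Regret analysis of the Piyavskii–Shubert algorithm for global Lipschitz optimization*, arXiv:2002.02390.
2. Gokcesu K. and Gokcesu H., *Cumulative regret analysis of the Piyavskii–Shubert algorithm and its variants for global optimization*, arXiv:2108.10859.
3. Gourdin E., Jaumard B., and Ellaia R., *Global optimization of Hölder functions*, Journal of Global Optimization 8, 323–348 (1996).
4. Grishagin V.A., Sergeyev Ya.D., and Strongin R.G., *Parallel characteristical algorithms for solving problems of global optimization*, Journal of Global Optimization 10, 185–206 (1997).
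5. Horst R. and Tuy H., *Global Optimization: Deterministic Approaches*, Third Edition, Springer, Berlin (1996).
6. Kvasov D.E., Pizzuti C., and Sergeyev Ya.D., *Local tuning and partition strategies for diagonal GO methods*, Numerische Mathematik 94, 93–106 (2003); arXiv:1103.3665.
7. Lera D. and Sergeyev Ya.D., *Global minimization algorithms for Hölder functions*, BIT 42(1), 119–133 (2002).
8. Munos R., *Optimistic optimization of a deterministic function without the knowledge of its smoothness*, Advances in Neural Information Processing Systems 24 (2011).
9. Piyavskii S.A., *An algorithm for finding the absolute extremum of a function*, USSR Comp. Maths. Math. Phys. 12, 57–67 (1972).
10. Sahnoune N., Guettal D., and Rahal M., *Efficient global optimization of multivariate functions with unknown Hölder constants via α-dense curves*, J. Numer. Anal. Approx. Theory 54(2), 295–314 (2025).
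11. Sergeyev Ya.D., *On convergence of "Divide the Best" global optimization algorithms*, Optimization 44(3), 303–325 (1998).
12. Sergeyev Ya.D., *Parallel information algorithm with local tuning for solving multidimensional GO problems*, Journal of Global Optimization 15(2), 157–167 (1999); arXiv:1103.6006.
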